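\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Private Linear Transformation with Individual Privacy:
A Short Proof of the Capacity Bounds over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-server Private Linear Transformation (PLT) with individual
privacy, a user retrieves $L$ linear combinations of $D$ out of $K$
messages, and the server must learn nothing about whether any one given
message is involved. For a uniformly random Maximum Distance Separable
(MDS) coefficient matrix, Esmati, Heidarzadeh, and Sprintson gave lower
and upper bounds on the capacity. This paper gives a short,
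self-contained proof of both bounds. A count of residues modulo $D$
replaces the integer program in the converse. In the scheme, one
polynomial replaces the interference alignment, and privacy holds by
construction. The upper bound is proved for every field, and the lower
bound for every coefficient field that is sufficiently large in terms of
$D$. We show that the lower bound is false without a condition of this
kind.
\end{abstract}

\section{Introduction}

This paper concerns single-server \emph{Private Linear Transformation
with Individual Privacy (IPLT)}. A server holds $K$ messages, and a user
needs $L$ linear combinations of $D$ of them. After seeing the user's
query, the server must still assign probability $D/K$ to each message
being among those $D$. The aim is to meet this requirement with the
smallest download. The problem arises, for instance, when a user reduces
the dimension of a few attributes of a remote dataset and does not want
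to disclose the use of any particular attribute.

Individual privacy goes back to work on private information
retrieval~\cite{HKRS} and private linear computation~\cite{HS}. Esmati,
Heidarzadeh, and Sprintson~\cite{EHS} introduced IPLT and bounded its
capacity when the coefficient matrix is Maximum Distance Separable
(MDS). They treated the stronger requirement of joint privacy
in~\cite{EHSJ,HESJ}. Their converse for IPLT leads to an integer linear
program, which they solve by appeal to Gomory's cutting-plane algorithm.
Their scheme aligns interference by means of a Cauchy matrix and two
linear systems, and its privacy is checked by computing posterior
probabilities. The long version~\cite{HES} keeps the integer program and
the alignment, and the multi-server work~\cite{EH} uses the scheme as a
component. We know of no other proof of these bounds.

\subsection{Main Contributions}

We reprove the bounds of~\cite[Theorem~1]{EHS} for all $K,D,L$, the upper
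bound over every field and the lower bound over every sufficiently large
field. The proof is simpler in three places.
\begin{enumerate}
\item The integer program is replaced by the observation that at most
$D$ consecutive integers have distinct residues modulo $D$.
\item The alignment is replaced by multiplication with a polynomial that
vanishes on the unwanted coordinates.
\item We generate a query first and a demand that it serves afterwards,
and let the user sample the query conditionally on the true demand. The
server's posterior is then fixed in advance and need not be computed.
\end{enumerate}
We also prove a point that is taken for granted in~\cite{EHS}: over a
large field, a uniform MDS matrix can be extended by random columns so
that every $D$ columns are again \emph{exactly} uniform
(Lemma~\ref{lem:ext}).

Several ingredients come from earlier work. The covering by supports in
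the converse, and the block-diagonal query with its block probabilities
and column groups, are from~\cite{EHS}. The matrix in our Case~(ii) is
the parity-check construction of~\cite{EHSJ,EHS}. Decoding with a
vanishing polynomial appears in~\cite{HESJ} for generalized Reed--Solomon
demands; here the evaluation points are repeated and the demand is any
MDS matrix. The proof of Lemma~\ref{lem:ext} adapts the local correction
method for fractional clique decompositions~\cite{BKLMO,Mon,DLP}, and is
closest to~\cite[Section~2.2]{DLP}.

\section{Problem Setup}

We use the model of~\cite{EHS}. Random variables are set in bold, and
$[n]\triangleq\{1,\dots,n\}$. For a matrix $C$, we write $C_W$ for the
submatrix of the columns indexed by $W$, in increasing order. A
$k\times n$ matrix with $k\le n$ is \emph{MDS} if every $k$ of its
columns are linearly independent. We use the standard fact that the dual
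of an MDS code is MDS~\cite[Ch.~11]{MS}.

Let $1\le L\le D\le K$, let $p$ be a prime power, let $\F_q$ be an
extension of $\F_p$, and put $\theta\triangleq\log_2q$. Let $\mathscr W$
be the family of $D$-subsets of $[K]$, and let $\mathscr V$ be the set of
$L\times D$ MDS matrices over $\F_p$, assumed nonempty. The message
vector $\mathbf X\in\F_q^K$, the \emph{support}
$\mathbf W\in\mathscr W$, and the \emph{coefficient matrix}
$\mathbf V\in\mathscr V$ are independent and uniform. Let $U^{[W,V]}$ be
the $L\times K$ matrix that equals $V$ on the columns in $W$ and is zero
elsewhere. The user's \emph{demand} is
$\mathbf Z\triangleq U^{[\mathbf W,\mathbf V]}\mathbf X$.

The user sends a discrete query $\mathbf Q$, formed from
$(\mathbf W,\mathbf V)$ and private randomness, so that
$(\mathbf Q,\mathbf W,\mathbf V)$ is independent of $\mathbf X$. The
server returns an answer $\mathbf A=A_{\mathbf Q}(\mathbf X)$, where the
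functions $A_Q$ need not be linear. An \emph{IPLT protocol} must satisfy
\begin{itemize}
\item \emph{individual privacy:}
$\Pr(i\in\mathbf W\mid\mathbf Q)=D/K$ for all $i\in[K]$;
\item \emph{recoverability:}
$H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.
\end{itemize}
Its \emph{rate} is $L\theta/H(\mathbf A)$, and the \emph{capacity} is the
supremum of the rates of such protocols.

\section{A Necessary Condition for IPLT Protocols}

Fix an IPLT protocol and a query $Q$ of positive probability. Let
$\mathscr C_Q$ be the set of row vectors $u\in\F_p^K$ such that $A_Q(X)$
determines $uX$ as $X$ ranges over $\F_q^K$. This is a subspace, whether
or not the protocol is linear. Call $(W,V)$ \emph{possible} if it has
positive probability given $\mathbf Q=Q$.

\begin{lemma}\label{lem:nec}
The supports of the possible pairs cover $[K]$, and the rows of
$U^{[W,V]}$ lie in $\mathscr C_Q$ for every possible pair $(W,V)$.
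Moreover, $H(\mathbf A\mid\mathbf Q=Q)\ge\theta\dim\mathscr C_Q$.
\end{lemma}

\begin{proof}
The first claim holds because $\Pr(i\in\mathbf W\mid\mathbf Q=Q)>0$. The
second is recoverability, since $\mathbf X$ remains uniform given
$(Q,W,V)$. For the third, a basis of $\mathscr C_Q$ remains linearly
independent over $\F_q$, so the answer determines $\dim\mathscr C_Q$
independent uniform elements of $\F_q$.
\end{proof}

\section{Main Results}

Throughout, $R\triangleq K\bmod D$ and $S\triangleq\gcd(D+R,R)$.

\begin{theorem}\label{thm:main}
For every $p$ and $q$, the capacity of IPLT is at most
\[
\Bigl(\Bigl\lfloor\frac KD\Bigr\rfloor
+\min\Bigl\{1,\frac RL\Bigr\}\Bigr)^{-1}.
\]
There is a number $p_0(D)$ such that, for every $p\ge p_0(D)$ and every
extension $\F_q$ of $\F_p$, the capacity is at least
\[
\Bigl(\Bigl\lfloor\frac KD\Bigr\rfloor
+\min\Bigl\{\frac RS,\frac RL\Bigr\}\Bigr)^{-1}.
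\]
The two bounds coincide if $R\le L$ or $R\mid D$.
\end{theorem}

The upper bound is proved in Section~\ref{sec:conv} and the lower bound
in Section~\ref{sec:ach}. For the last assertion, both minima are $0$ if
$R=0$, both are $R/L$ if $0<R\le L$ (as then $S\le R\le L$), and $S=R$ if
$R\mid D$.

\begin{remark}
The statement in~\cite{EHS} does not mention the field size. The long
version~\cite{HES} makes it precise by defining the capacity as a
supremum over all fields as well. Theorem~\ref{thm:main} implies both
bounds under that definition, with no further hypothesis, and also gives
them for each fixed large field.
\end{remark}

\begin{remark}
For a fixed field, a hypothesis on $p$ cannot be avoided. Take $L=1$ and
$K=D+1\ge p+2$, so that both displayed bounds equal $1/2$. Given any
query, privacy makes each $[K]\setminus\{i\}$ the support with
probability $1/K$. By Lemma~\ref{lem:nec}, $\mathscr C_Q$ then contains,
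for each $i$, a vector whose only zero is at $i$. No two of these $K$
vectors are proportional, whereas a plane over $\F_p$ has only $p+1$
lines through the origin. Hence $\dim\mathscr C_Q\ge3$ for every $Q$, and
the capacity is at most $1/3$.
\end{remark}

\section{Proof of Converse}\label{sec:conv}

\begin{lemma}\label{lem:conv}
Every IPLT protocol satisfies
$H(\mathbf A)\ge(L\lfloor K/D\rfloor+\min\{L,R\})\,\theta$.
\end{lemma}

\begin{proof}
Since $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)$, by Lemma~\ref{lem:nec}
it suffices to bound $\dim\mathscr C_Q$ for each $Q$. Take possible pairs
$(W_1,V_1),\dots,(W_t,V_t)$ whose supports cover $[K]$, and let
$N_j\triangleq|W_j\setminus(W_1\cup\dots\cup W_{j-1})|$. Then $N_j\le D$
and $\sum_jN_j=K$. Stack the matrices $U^{[W_j,V_j]}$, and group the
columns by the first support that contains them. The result is block
triangular. Its $j$th diagonal block consists of $N_j$ columns of the MDS
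matrix $V_j$, so
\[
\dim\mathscr C_Q\ge\sum_{j=1}^t\min\{L,N_j\}.
\]
Now mark each $x\in\{0,\dots,K-1\}$ with $(x\bmod D)<L$. This makes
$L\lfloor K/D\rfloor+\min\{L,R\}$ marks. Cut $\{0,\dots,K-1\}$ into
consecutive intervals of lengths $N_1,\dots,N_t$. The elements of the
$j$th interval are distinct modulo $D$, so at most $\min\{L,N_j\}$ of
them are marked. The sum above is therefore at least the number of marks.
\end{proof}

\section{Achievability Scheme}\label{sec:ach}

The scheme uses the following random matrix, which is constructed at the
end of this section.

\begin{lemma}\label{lem:ext}
There is a number $p_0(D)\ge2D$ with the following property. If
$p\ge p_0(D)$ and $0\le k\le D\le N<2D$, then there is a random
$k\times N$ matrix $\mathbf C$ over $\F_p$ such that, for every
$D$-subset $W$ of $[N]$, the matrix $\mathbf C_W$ is uniform over the
$k\times D$ MDS matrices.
\end{lemma}

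Let $p\ge p_0(D)$, and put $N\triangleq D+R$, $r\triangleq R/S$, and
$n\triangleq\lfloor K/D\rfloor-1$, so that $K=N+nD$. We first describe an
experiment that produces a query together with a demand that it serves.
The user's true demand plays no part in it, and each random choice uses
fresh randomness.

Fix labels $a_1,\dots,a_N\in\F_p$ that take $N/S$ distinct values, each
$S$ times. Let $\mathbf T$ be a uniform $r$-subset of these values, and
let
\[
\mathbf W_0\triangleq\{j\in[N]:a_j\notin\mathbf T\}.
\]
This set has size $D$ and contains each $j\in[N]$ with probability $D/N$.
In each of two cases we construct a matrix $\mathbf G_0$ with $N$
columns, and a matrix $\mathbf V_0$, with the following property.
\begin{quote}
$(*)$ $\mathbf G_0$ is independent of $\mathbf T$. Given $\mathbf T$, the
matrix $\mathbf V_0$ is uniform over $\mathscr V$. Its rows, placed on
$\mathbf W_0$ and padded with zeros, lie in the row space of
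$\mathbf G_0$.
\end{quote}

\emph{Case (i): $L\le S$.} Take $\mathbf C$ from Lemma~\ref{lem:ext} with
$k=L$. With $\Delta\triangleq\diag(a_1,\dots,a_N)$ and
$f(x)\triangleq\prod_{a\in\mathbf T}(x-a)$, let
\[
\mathbf G_0\triangleq
\begin{bmatrix}\mathbf C\\ \mathbf C\Delta\\ \vdots\\ \mathbf C\Delta^r
\end{bmatrix},
\qquad
\mathbf V_0\triangleq\bigl(\mathbf Cf(\Delta)\bigr)_{\mathbf W_0}.
\]
Since $\deg f=r$, the rows of $\mathbf Cf(\Delta)$ lie in the row space
of $\mathbf G_0$. They vanish outside $\mathbf W_0$. Given $\mathbf T$,
the matrix $\mathbf V_0$ is the uniform MDS matrix
$\mathbf C_{\mathbf W_0}$ with its columns scaled by fixed nonzero
constants, so it is uniform too. Thus $(*)$ holds, and $\mathbf G_0$ has
$L(1+R/S)$ rows.

\smallskip
\emph{Case (ii): $L>S$.} Take $\mathbf C$ from Lemma~\ref{lem:ext} with
$k=D-L$. Let the rows of $\mathbf G_0$ be the reduced echelon basis of
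$\ker\mathbf C$, and let the rows of $\mathbf V_0$ be a uniform ordered
basis of $\ker\mathbf C_{\mathbf W_0}$. (For $k=0$ these kernels are the
whole spaces.) Padding with zeros maps the second kernel into the first.
Every $[D,L]$ MDS code has the same number of parity-check matrices and
the same number of generator matrices, so by MDS duality $\mathbf V_0$ is
uniform over $\mathscr V$ given $\mathbf T$. Thus $(*)$ holds, and
$\mathbf G_0$ has $N-k=L(1+R/L)$ rows.

\smallskip
In either case, draw $\mathbf V_1,\dots,\mathbf V_n$ uniformly from
$\mathscr V$ and form the block-diagonal matrix
\[
\mathbf G\triangleq\diag(\mathbf G_0,\mathbf V_1,\dots,\mathbf V_n).
\]
It has $K$ columns and
$m\triangleq L(\lfloor K/D\rfloor+\min\{R/S,R/L\})$ rows. For $b\in[n]$,
let $\mathbf W_b$ be the set of columns occupied by $\mathbf V_b$. Let
$\mathbf b$ equal $0$ with probability $N/K$, and each element of $[n]$
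with probability $D/K$. Finally, apply one uniform permutation
$\boldsymbol\pi$ of $[K]$ to the columns of both $\mathbf G$ and
$U^{[\mathbf W_{\mathbf b},\mathbf V_{\mathbf b}]}$. Call the results
$\mathbf G^*$ and $U^{[\mathbf W^*,\mathbf V^*]}$, where
$\mathbf W^*=\boldsymbol\pi(\mathbf W_{\mathbf b})$.

The protocol has three steps.

\smallskip
\textbf{Step 1:} A user holding $(W,V)$ draws a matrix $Q$ from the
conditional distribution of $\mathbf G^*$ given
$(\mathbf W^*,\mathbf V^*)=(W,V)$, and sends it as the query.

\textbf{Step 2:} The server returns $A=QX$.

\textbf{Step 3:} The user finds a matrix $P$ with $PQ=U^{[W,V]}$ and
outputs $PA$.

\begin{lemma}\label{lem:ach}
For $p\ge p_0(D)$, these steps define an IPLT protocol of rate at least
$L/m$.
\end{lemma}

\begin{proof}
The set $\mathbf W^*$ is uniform over $\mathscr W$ and is determined by
$(\mathbf b,\mathbf T,\boldsymbol\pi)$. Given this triple, $\mathbf V^*$
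is $\mathbf V_{\mathbf b}$ with its columns in a fixed order, and so is
uniform over $\mathscr V$. Hence $(\mathbf W^*,\mathbf V^*)$ has the same
distribution as $(\mathbf W,\mathbf V)$. It follows that Step~1 is well
defined, and that $(\mathbf Q,\mathbf W,\mathbf V)$ has the same
distribution as $(\mathbf G^*,\mathbf W^*,\mathbf V^*)$. We may therefore
check both conditions in the experiment.

The rows of $U^{[\mathbf W^*,\mathbf V^*]}$ lie in the row space of
$\mathbf G^*$, so $P$ exists and the demand is recovered. The set
$\mathbf W_{\mathbf b}$ depends only on $(\mathbf b,\mathbf T)$, so it is
independent of $(\mathbf G,\boldsymbol\pi)$. It contains each $j\le N$
with probability $\frac NK\cdot\frac DN=\frac DK$, and each $j>N$ with
probability $\frac DK$. Thus
$\Pr(i\in\mathbf W^*\mid\mathbf G,\boldsymbol\pi)=D/K$ for all $i$. Since
$\mathbf G^*$ is a function of $(\mathbf G,\boldsymbol\pi)$, privacy
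follows. Finally, $\mathbf A\in\F_q^m$, so $H(\mathbf A)\le m\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
For $k=0$ take the empty matrix, so assume $k\ge1$. Let $I$ range over
the $D$-subsets and $J$ over the $N$-subsets of $[D+N]$. Let $M$ be the
real square matrix with $M_{I,J}=1$ if $I\subseteq J$, and $M_{I,J}=0$
otherwise.

It is classical that $M$ is invertible~\cite{Got}, and we include the
argument. Suppose that $\sum_{I\subseteq J}z_I=0$ for all $J$. Fix $I_0$,
and let $s_i$ be the sum of the $z_I$ with $|I\cap I_0|=i$. Adding the
equations with $|J\cap I_0|=j$ gives
\[
\sum_{i=0}^{j}\binom{D-i}{j-i}\binom{N-D+i}{j}s_i=0
\qquad(0\le j\le D).
\]
This system is triangular with positive diagonal, so $z_{I_0}=s_D=0$.

The rows of $M$ have equal sums, so $M^{-1}$ sends the all-one vector to
a positive vector. By continuity, there is $\varepsilon>0$, depending
only on $D$ and $N$, such that $M^{-1}$ sends every vector with entries
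in $[1,1+\varepsilon]$ to a positive vector.

For a $k\times D$ MDS matrix $B$, let $e(B)$ be the probability that $B$
remains MDS when $N$ independent uniform columns are appended. Each new
column only has to avoid the at most $2^{D+N}$ hyperplanes spanned by
$k-1$ earlier columns. Hence $1-N2^{D+N}/p\le e(B)\le1$. Choose
$p_0(D)\ge2D$ so large that $1/e(B)\le1+\varepsilon$ whenever
$p\ge p_0(D)$ and $D\le N<2D$. Then, for every $k\times(D+N)$ MDS matrix
$Y$, there are positive weights $w(Y,J)$ with
\[
\sum_{J\supseteq I}w(Y,J)=\frac1{e(Y_I)}\qquad\text{for all }I.
\]

Draw $(\mathbf Y,\mathbf J)$ with probability proportional to $w$, and
let $\mathbf I$ be a uniform $D$-subset of $\mathbf J$. Then
$\Pr(\mathbf Y=Y,\mathbf I=I)$ is proportional to $1/e(Y_I)$. For each
$I$ and $B$, exactly $p^{kN}e(B)$ of the matrices $Y$ satisfy $Y_I=B$.
The factors $e(B)$ cancel, so $\mathbf Y_{\mathbf I}$ is a uniform MDS
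matrix. Let $\mathbf C$ be $\mathbf Y_{\mathbf J}$ with its columns
shuffled uniformly. Each $\mathbf C_W$ is distributed as
$\mathbf Y_{\mathbf I}$ with its columns shuffled, and is therefore
uniform.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
One may take $p_0(D)=2^{8D}$. Replacing each $J$ by its complement turns
$M$ into the adjacency matrix of a Kneser graph, whose eigenvalues are
$(-1)^j\binom{N-j}{D-j}$ for $0\le j\le D$~\cite[Section~9.4]{GR}. So
$M^{-1}$ has spectral norm at most $1$. It has at most $2^{3D}$ rows, and
its row sums are $\binom ND^{-1}>2^{-2D}$, so $\varepsilon=2^{-7D/2}$
works. For $p\ge2^{8D}$ we have $N2^{D+N}/p\le\varepsilon/2$, which
suffices. We have not tried to optimize this threshold or the running
time of Step~1. If $R=0$, or if $k\le2$ and $p\ge N$, the threshold is
not needed: all $k\times D$ MDS matrices then have the same positive
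number of MDS extensions to $N$ columns, and a uniform $k\times N$ MDS
matrix serves as $\mathbf C$.
\end{remark}

\section{Examples of the Protocol}

We illustrate the two cases with the values of $K,D,L$ used
in~\cite{EHS}, over a field of odd order $p\ge p_0(D)$.

\begin{example}
Let $(K,D,L)=(20,8,3)$. Then $R=S=4$, $N=12$, and $r=n=1$, and Case~(i)
applies. Give the labels $0,1,2$ to three consecutive groups of four
columns, and write $C=[B_0,B_1,B_2]$ accordingly. Before the permutation,
the query is
\[
G=\begin{bmatrix}
B_0&B_1&B_2&0\\
0&B_1&2B_2&0\\
0&0&0&V_1
\end{bmatrix}.
\]
The polynomials $x$, $x-1$, and $x-2$ give the demands
\[
[0,\,B_1,\,2B_2,\,0],\qquad[-B_0,\,0,\,B_2,\,0],\qquad
[-2B_0,\,-B_1,\,0,\,0],
\]
each chosen with probability $1/5$. The demand $[0,0,0,V_1]$ is chosen
with probability $2/5$. Every message is therefore involved with
probability $2/5=D/K$. The download is $9$ symbols, which meets
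Lemma~\ref{lem:conv}.
\end{example}

\begin{example}
Let $(K,D,L)=(20,6,3)$. Then $R=S=2$, $N=8$, $r=1$, and $n=2$, and
Case~(ii) applies. The matrix $C$ is $3\times8$, and the five rows of
$G_0$ span its kernel. The labels split $[8]$ into four pairs. For each
pair, the kernel vectors that vanish on it form a $[6,3]$ MDS code on the
other six coordinates. Each of these four supports is chosen with
probability $1/10$, and each of the blocks $V_1,V_2$ with probability
$3/10$. Every message is involved with probability $3/10=D/K$. The
download is $5+3+3=11$ symbols, which again meets Lemma~\ref{lem:conv}.
\end{example}

\end{document}
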